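\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Hp}{\mathcal{H}_{+}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ncut}{\operatorname{Ncut}}

\title{A non-negative Eckart--Young theorem for arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much is lost, on an arbitrary weighted graph, when the leading eigenspace of the normalized Laplacian is replaced by a subspace with a non-negative orthonormal basis. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $L=D^{-1/2}AD^{-1/2}$. The squared error of the orthogonal symmetric non-negative tri-factorization of order $K$ exceeds the Eckart--Young error by at most $C\log K\sum_{j\le K}(1-\sigma_j^2)$. The factor $\log K$ is optimal, and a factorization meeting the bound can be found in polynomial time. The result comes from a simultaneous higher-order Cheeger inequality, in which one family of exactly $K$ clusters follows the whole sequence of the first $K$ eigenvalues. We also obtain the optimal Cheeger inequality for the $K$-way normalized cut, and show that the minimum normalized cut equals the sum of the first $K$ multi-way expansion constants up to an absolute factor.
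\end{abstract}

\noindent\textit{MSC:} Primary 62H30, 05C50; secondary 15A23, 15A42.

\noindent\textit{Keywords:} Community detection, non-negative matrix factorization, spectral clustering, Cheeger inequality, normalized cut.

\section{Introduction}

Many procedures for finding $K$ communities in a network begin by choosing a $K$ dimensional subspace that represents the network well. Spectral clustering takes a leading eigenspace of a normalized Laplacian matrix. This choice is optimal for low rank approximation \cite{ey}, and it solves a relaxation of the normalized cut problem of Shi and Malik \cite{sm}. Eigenvectors have entries of both signs, however, so a further rounding step is needed to produce communities.

Orthogonal non-negative matrix factorization builds the rounding into the problem. Non-negative orthonormal vectors have disjoint supports, and the supports serve as communities. Ding, He and Simon \cite{dhs} related such factorizations to spectral clustering, and Ding et al.\ \cite{dlpp} introduced the orthogonal tri-factorizations. Paul and Chen \cite{pc} studied the symmetric version (OSNTF) as an estimator under the stochastic block model and its degree corrected variant. Dache, Vandaele and Gillis \cite{dvg} give recent algorithms for it. Paul and Chen observed that OSNTF and spectral clustering use the same subspace for a block-diagonal Laplacian, and they asked how the two subspaces compare on other graphs.

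The closest results are the higher-order Cheeger inequalities. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $I-L$. Lee, Oveis Gharan and Trevisan \cite{lot} proved a conjecture of Miclo \cite{miclo} by constructing $K$ disjointly supported vectors with Rayleigh quotients $O(K^6\lambda_K)$. They, and also Louis et al.\ \cite{lrtv}, found a constant fraction of $K$ disjoint sets with conductance $O(\sqrt{\lambda_K\log K})$. Li \cite{li} recently obtained this optimal bound for exactly $K$ sets, after an earlier polylogarithmic bound that also covered Rayleigh quotients. In the other direction, Peng, Sun and Zanetti \cite{psz} assume that a good partition exists and show that, under a gap condition, the eigenvectors are close to it.

These inequalities bound every cluster by the single number $\lambda_K$. The objectives of OSNTF and of the normalized cut are sums over clusters, and their spectral relaxations are sums over eigenvalues. Since $K\lambda_K$ can be $K$ times as large as $\lambda_1+\cdots+\lambda_K$, even the optimal bound in terms of $\lambda_K$ leaves a polynomial gap. OSNTF also makes use of the negative eigenvalues of $L$, which $\lambda_K$ does not register.

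In this paper we close the gap. Our main result, Theorem \ref{thm:ey}, gives for every graph
\[
0\le \min_{\text{OSNTF}}\|L-HSH^T\|_F^2-\min_{\operatorname{rank}(X)\le K}\|L-X\|_F^2
\le C\log K\sum_{j=1}^K(1-\sigma_j^2).
\]
A bound on the angles between the two subspaces follows. Behind this result is Theorem \ref{thm:fan}, which provides one family of $K$ disjointly supported vectors whose $j$th largest Rayleigh quotient is $O(\lambda_{K+1-\lceil j/3\rceil}\log K)$, for all $j$ at once. The case $j=1$ implies the inequality of \cite{li}; our contribution is the simultaneous statement. For the normalized cut, Theorem \ref{thm:ncut} gives
\[
\sum_{j=1}^K\lambda_j\le \Ncut_K\le C\sqrt{\log K}\sum_{j=1}^K\sqrt{\lambda_j}.
\]
In all three results the dependence on $K$ is optimal and the construction runs in polynomial time. No random model, eigengap or degree condition is assumed.

Section 2 sets up the problems, and Section 3 explains the two difficulties to be overcome. Section 4 develops the results, and Section 5 discusses their limits. All proofs are in the Appendix.

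\section{Methods and notation}

A graph is a set $V$ of $N$ nodes with a symmetric matrix $A\ge0$ of weights. Loops are allowed, and the degrees $d_u=\sum_vA_{uv}$ are positive. As in \cite{pc} we write $L=D^{-1/2}AD^{-1/2}$, where $D=\operatorname{diag}(d_u)$. The singular values of $L$ are $1=\sigma_1\ge\cdots\ge\sigma_N$, and the eigenvalues of $I-L$ are $0=\lambda_1\le\cdots\le\lambda_N$. Throughout, $2\le K\le N$, $|\cdot|$ is the Euclidean norm, and $C$ is an absolute constant that may change between occurrences. \emph{Polynomial time} means expected time polynomial in $N$, in exact real arithmetic, with symmetric eigendecompositions and Gaussian or uniform draws as primitive operations.

\subsection{The deficit of a factorization}

Let $\Hp^{N\times K}$ be the set of $N\times K$ matrices with $H\ge0$ and $H^TH=I$. OSNTF minimizes $\|L-HSH^T\|_F$ over $H\in\Hp^{N\times K}$ and $S\ge0$. For fixed $H$ the best choice is $S=H^TLH$, with squared error $\|L\|_F^2-\|S\|_F^2$. Define the \emph{deficits}
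\[
\Psi(H)=K-\|H^TLH\|_F^2,\qquad \Psi_K=\sum_{j=1}^K(1-\sigma_j^2).
\]
By the Eckart--Young theorem,
\begin{equation}\label{eq:excess}
\min_{S\ge0}\|L-HSH^T\|_F^2-\min_{\operatorname{rank}(X)\le K}\|L-X\|_F^2=\Psi(H)-\Psi_K\ge0 .
\end{equation}
Thus an OSNTF solution $\hat H$ minimizes $\Psi$, and $\Psi_K$ is the minimum when the sign constraint is dropped.

\subsection{Perron roots and conductance}

For functions on $V$ we use $\langle f,g\rangle=\sum_ud_uf(u)g(u)$ and the associated norm $\|f\|$. Put $\Delta=I-D^{-1}A$ and
\[
\En(f)=\langle f,\Delta f\rangle=\frac12\sum_{u,v}A_{uv}(f(u)-f(v))^2 .
\]
The positive part $f_+$ satisfies $\En(f_+)\le\En(f)$. For a non-empty $\Omega\subseteq V$, let $\Lambda(\Omega)$ be the minimum of $\En(f)/\|f\|^2$ over non-zero $f$ vanishing outside $\Omega$. Equivalently, $1-\Lambda(\Omega)$ is the Perron root of the principal submatrix of $L$ on $\Omega$. The minimum is attained by a non-negative function, it lies in $[0,1]$, and it does not increase when $\Omega$ is enlarged.

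Write $d(B)=\sum_{u\in B}d_u$, $A(B,B')=\sum_{u\in B,v\in B'}A_{uv}$ and $\partial B=A(B,B^c)$. The conductance of a non-empty set is $\phi(B)=\partial B/d(B)\ge\Lambda(B)$. The $k$-way expansion constant $\rho_k$ is the minimum of $\max_i\phi(B_i)$ over $k$ disjoint non-empty sets. The normalized cut $\Ncut_K$ is the minimum of $\sum_i\phi(B_i)$ over partitions of $V$ into $K$ non-empty sets. We use two standard forms of Cheeger's inequality.

\begin{prop}[{\cite{sj}; \cite[Lemma 2.2]{lot}}]\label{prop:cheeger}
(a) If $N\ge2$, some non-empty $B\subsetneq V$ satisfies $\partial B\le\sqrt{2\lambda_2}\min\{d(B),d(B^c)\}$.
(b) Every non-empty $\Omega$ contains a non-empty $B$ with $\phi(B)\le\sqrt{2\Lambda(\Omega)}$.
In both cases $B$ is found by thresholding an eigenvector.
\end{prop}

\section{Motivation and connection with Cheeger inequalities}

\subsection{Motivation through nearly block-diagonal matrices}

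A graph with $K$ components has $\Psi_K=0$, and the Perron vectors of the blocks give $\Psi(H)=0$. This is the situation treated in \cite{pc}. With $K-1$ components, we can split one component in two and leave the others alone. Two clusters then pay a price of order $\lambda_K$, and the other $K-2$ pay nothing.

This suggests building the clusters scale by scale, starting from the smallest eigenvalues, so that each additional cluster disturbs only one old cluster. In a general graph a new cluster may overlap all the old ones. Moreover, we cannot afford to worsen the old clusters by a constant factor at each scale, because the number of scales is unbounded. Our construction therefore gives each cluster a core and a surrounding margin. Later clusters may enter the margin, but the core is either kept unchanged or discarded.

\subsection{Negative eigenvalues and the double cover}

A nearly bipartite community produces one eigenvalue of $L$ near $1$ and another near $-1$. OSNTF represents it by two columns, joined through an off-diagonal entry of $S$. To treat both signs together we pass to the double cover, the graph with weight matrix $\left(\begin{smallmatrix}0&A\\A&0\end{smallmatrix}\right)$. Clusters of the cover yield a symmetric factorization provided that the exchange of the two copies of $V$ permutes them.

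We therefore work with a graph and a map $J:V\to V$ such that $J^2$ is the identity and $A_{Ju,Jv}=A_{uv}$. A \emph{packing} is a family of disjoint non-empty sets that is permuted by $J$. We set $b=2$ if $J$ is the identity, and $b=3$ otherwise. A non-empty packing can be \emph{trimmed} to one with one set fewer, by dropping a set fixed by $J$ or by merging a pair $\Omega,J\Omega$. Trimming increases neither the union of the sets nor the largest value of $\Lambda$.

\section{Comparison of OSNTF with spectral clustering}

The argument has three steps. We first construct the margins. We then find clusters at a single scale that respect a given labelling of the nodes. Finally we use the old clusters to define the labelling, and exchange a few of them for new ones.

\subsection{Cutoff functions}

For $a\ge0$, an \emph{$a$-cutoff} is a function $g:V\to[0,1]$ with $\Delta g\le a$ at every node. Its \emph{core} is the set $\{g>3/4\}$. The function in part (c) below is a version of the landscape function of Filoche and Mayboroda \cite{fm}.

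\begin{lem}\label{lem:cutoff}
(a) The pointwise maximum of finitely many $a$-cutoffs is an $a$-cutoff.

(b) If $g_1,\ldots,g_m$ are $a$-cutoffs with disjoint supports, then $\sum_i\En(g_if)\le\En(f)+a\|f\|^2$ for every $f$.

(c) Let $a>0$ and $\Lambda(O)\le a/8$. The unique $g$ that vanishes outside $O$ and solves $(\Delta+a)g=a$ on $O$ is an $a$-cutoff with support $O$. Its core is non-empty and has $\Lambda\le192a$.
\end{lem}

\subsection{Clusters at a single scale}

For $t>0$ let $T=(I+t\Delta)^{-1}$ and $w_{uv}=d_uT_{uv}$. These weights are non-negative, symmetric and invariant under $J$, and they have row sums $d_u$. Let $\phi_t$ and $\En_t$ denote conductance and energy for the weights $w$. By the spectral theorem,
\begin{equation}\label{eq:smooth}
\En_t(f)=\langle f,(I-T)f\rangle\le t\En(f),\qquad \En(Tf)\le\frac{\|f\|^2}{4t},\qquad \|Tf\|\le\|f\|.
\end{equation}

\begin{lem}\label{lem:scale}
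There is an absolute constant $c_0>0$ with the following property. Let $k\le K$ and $t\lambda_k\log K\le c_0$. Let $Z$ be a random map from $V$ to a finite set of labels, with $Z\circ J=Z$, and suppose that
\begin{equation}\label{eq:label}
\sum_{u,v}w_{uv}f(u)^2\,P\big(Z(u)\ne Z(v)\big)\le\frac{\|f\|^2}{200}
\qquad\text{whenever }\En(f)\le\lambda_k\|f\|^2 .
\end{equation}
Then there is a packing of at least $k$ sets, each of which has $\phi_t\le1/4$ and lies in a level set of some realization of $Z$.
\end{lem}

Without labels and without $J$, the lemma is a consequence of Li's theorem \cite{li}. We need the cost of the labels to be added to the cost $\log K$ of localization, and not multiplied by it, so we give a direct proof. It uses the radial localization of \cite{lot}, Gaussian threshold rounding as in \cite{cmm}, and the idea from \cite{ot} of shrinking a set until it is well connected inside.

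\subsection{Exchanging clusters between scales}

A \emph{layered family} is a finite collection of functions arranged in ordered layers, some possibly empty. Layer $i$ consists of $a_i$-cutoffs, and the following conditions hold.
\begin{enumerate}
\item[(L1)] Within a layer the supports are disjoint, and each layer is closed under $g\mapsto g\circ J$.
\item[(L2)] Every core in layer $i$ is non-empty and has $\Lambda\le192a_i$.
\item[(L3)] Every member vanishes on the cores of all members of earlier layers.
\end{enumerate}
The cores of a layered family form a packing. The next lemma is the central step.

\begin{lem}\label{lem:exchange}
There are absolute constants $C_1$ and $M\ge2$ with the following property. Consider a layered family with $m$ members and at most $n$ layers, where $n\ge\log K$. Let $m<k\le K$, $\lambda_k>0$ and $a=C_1n\lambda_k$, and suppose that $\sum_ia_i\le2a/M$. Then one can delete some members and append a layer of at most $b(k-m)$ $a$-cutoffs so that the result is a layered family with exactly $k$ members.
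\end{lem}

Applying it at $O(\log K)$ suitably chosen scales gives the following packing.

\begin{lem}\label{lem:profile}
Let $0<\epsilon\le1$ and $\beta=b(1+\epsilon)$. In polynomial time one can find a packing $\Omega_1,\ldots,\Omega_K$ with
\[
\Lambda(\Omega_j)\le C\epsilon^{-1}\lambda_{K+1-\lceil j/\beta\rceil}\log K,\qquad j=1,\ldots,K .
\]
\end{lem}

\subsection{Main results}

Fan's theorem \cite{fan} identifies $\lambda_1+\cdots+\lambda_K$ with the minimum of $\operatorname{tr}H^T(I-L)H$ subject to $H^TH=I$. Our first theorem bounds the effect of adding the constraint $H\ge0$, column by column.

\begin{thm}\label{thm:fan}
For every graph and every $0<\epsilon\le1$, one can find in polynomial time a partition of $V$ into non-empty sets $\Omega_1,\ldots,\Omega_K$ such that
\begin{equation}\label{eq:profile}
\Lambda(\Omega_j)\le C\epsilon^{-1}\lambda_{K+1-\lceil j/(2+\epsilon)\rceil}\log K,\qquad j=1,\ldots,K.
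\end{equation}
For $\epsilon=1$, the matrix $H\in\Hp^{N\times K}$ of Perron vectors of these blocks satisfies
\begin{equation}\label{eq:fan}
\sum_{j=1}^K\lambda_j\le\operatorname{tr}H^T(I-L)H=\sum_{j=1}^K\Lambda(\Omega_j)\le C\log K\sum_{j=1}^K\lambda_j .
\end{equation}
\end{thm}

In particular, (\ref{eq:fan}) gives an $O(\log K)$ approximation algorithm for the minimal Dirichlet energy partitions of Osting, White and Oudet \cite{owo}, in the degree normalized case. The next theorem is our main result. It concerns the OSNTF objective itself, and allows eigenvalues of both signs.

\begin{thm}\label{thm:ey}
For every graph one can find in polynomial time a matrix $H\in\Hp^{N\times K}$ such that the singular values $\sigma_1(S)\ge\cdots\ge\sigma_K(S)$ of $S=H^TLH$ satisfy
\begin{equation}\label{eq:sv}
1-\sigma_{K+1-j}(S)\le C\big(1-\sigma_{K+1-\lceil j/4\rceil}\big)\log K,\qquad j=1,\ldots,K .
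\end{equation}
Consequently every OSNTF solution $\hat H$ satisfies
\begin{equation}\label{eq:ey}
\Psi_K\le\Psi(\hat H)\le\Psi(H)\le C\,\Psi_K\log K .
\end{equation}
\end{thm}

Combining (\ref{eq:ey}) with (\ref{eq:excess}) gives the inequality stated in the Introduction. We can now compare the subspaces themselves.

\begin{cor}\label{cor:angle}
Let the columns of $U_m$ be orthonormal eigenvectors of $L$ belonging to $\sigma_1,\ldots,\sigma_m$, where $K\le m<N$ and $\sigma_{m+1}<1$. Every OSNTF solution $\hat H$, and also the matrix $H$ of Theorem \ref{thm:ey}, satisfies
\[
\|(I-U_mU_m^T)\hat H\|_F^2\le\frac{C\,\Psi_K\log K}{1-\sigma_{m+1}^2}.
\]
\end{cor}

For $m=K$ the left side is the sum of the squared sines of the canonical angles between the OSNTF subspace and the spectral subspace. The bound involves only the spectrum, and does not presuppose a good partition. The next corollary covers the adjacency matrix, as well as the rectangular tri-factorization of \cite{dlpp}.

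\begin{cor}\label{cor:matrix}
Let $X\ge0$ be an $N_1\times N_2$ matrix with singular values $s_1\ge s_2\ge\cdots$, and let $2\le K\le\min\{N_1,N_2\}$. There are $H_1\in\Hp^{N_1\times K}$ and $H_2\in\Hp^{N_2\times K}$ with
\[
Ks_1^2-\|H_1^TXH_2\|_F^2\le C\log K\sum_{j=1}^K(s_1^2-s_j^2).
\]
If $X$ is symmetric, one can take $H_1=H_2$.
\end{cor}

\subsection{Application to the normalized cut}

Theorem \ref{thm:fan} gives a Cheeger inequality for the normalized cut. For conductance there is also a simpler exchange argument, which uses no eigenvalues and loses only a constant. It relates the sum and maximum versions of multi-way expansion; see \cite{dhj,lot} for background on these quantities.

\begin{thm}\label{thm:ncut}
The following statements hold for every graph.

(a) $\displaystyle\sum_{j=1}^K\lambda_j\le\Ncut_K\le C\sqrt{\log K}\sum_{j=1}^K\sqrt{\lambda_j}$, and a partition meeting the upper bound can be found in polynomial time.

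(b) There are disjoint non-empty sets $B_1,\ldots,B_K$ with $\phi(B_j)\le40\rho_{K+1-\lceil j/2\rceil}$ for all $j$. Moreover,
\[
\sum_{j=1}^K\rho_j\le\Ncut_K\le160\sum_{j=1}^K\rho_j .
\]
\end{thm}

If $\bar\lambda$ is the mean of $\lambda_1,\ldots,\lambda_K$, part (a) implies $\bar\lambda\le\Ncut_K/K\le C(\bar\lambda\log K)^{1/2}$. Thus the normalized cut is controlled by the value of its own spectral relaxation.

\subsection{Optimality}

The lower bounds come from the noisy hypercube, which plays the same role in \cite{lot}.

\begin{prop}\label{prop:sharp}
(a) For every $K\ge2$ there is a graph on which $\Psi(H)\ge\frac12\Psi_K\log K>0$ for all $H\in\Hp^{N\times K}$, and $\sum_j\Lambda(\Omega_j)\ge\frac12\log K\sum_{j\le K}\lambda_j>0$ for all disjoint non-empty $\Omega_1,\ldots,\Omega_K$.

(b) For every $K\ge3$ there is a graph with $\Ncut_K\ge\frac13\sqrt{\log K}\sum_{j\le K}\sqrt{\lambda_j}>0$.

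(c) For every even $j\le K$ there is a graph with $\lambda_{K-j/2}=\rho_{K-j/2}=0$ on which any $K$ disjoint non-empty sets include $j$ sets with $\Lambda=\phi=1$.
\end{prop}

By part (c), the divisor $2+\epsilon$ in (\ref{eq:profile}) and the divisor $2$ in Theorem \ref{thm:ncut}(b) cannot be replaced by a number below $2$, whatever factor is placed in front.

\section{Discussions}

We have shown that requiring a non-negative orthonormal basis multiplies the deficit of the best $K$ dimensional subspace by at most a constant times $\log K$, and that this loss does occur. This answers the question of Paul and Chen \cite{pc} for the quality of approximation on all graphs, and it bounds the distance between the two subspaces. The bound (\ref{eq:ey}) is informative when $\Psi_K/K$ is below a constant multiple of $1/\log K$. The noisy hypercube shows that at this scale the deficit of OSNTF can already be of order $K$.

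The constants in our proofs are large, and we make no claim about the practical performance of the construction or about the multiplicative updates of \cite{dlpp}. Two questions remain open. The first is whether (\ref{eq:profile}) holds at $\epsilon=0$ with a factor $C\log K$. The second is whether Theorem \ref{thm:ncut}(b) remains true with absolute constants when $\phi$ is replaced by $\Lambda$ throughout.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:cutoff}}

(a) Let $G$ be the maximum, and suppose it is attained at $u$ by $g$. Since $G\ge g$ everywhere, $\Delta G(u)\le\Delta g(u)\le a$.

(b) Writing $f_u=f(u)$, we have
\[
(g_uf_u-g_vf_v)^2=g_ug_v(f_u-f_v)^2+(g_uf_u^2-g_vf_v^2)(g_u-g_v).
\]
Summing against $A_{uv}/2$ gives
\begin{equation}\label{eq:ground}
\En(gf)=\frac12\sum_{u,v}A_{uv}g_ug_v(f_u-f_v)^2+\langle gf^2,\Delta g\rangle .
\end{equation}
Now sum over $g=g_i$, and use $\sum_ig_i(u)g_i(v)\le1$ and $\sum_ig_i\Delta g_i\le a$.

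(c) Let $P_O$ be the principal submatrix of $D^{-1}A$ on $O$. On $O$ we have $g=a\sum_{i\ge0}(1+a)^{-i-1}P_O^i\one$, so $0<g\le1$ there. Also $\Delta g=a(1-g)$ on $O$ and $\Delta g\le0$ outside $O$. Hence $g$ is an $a$-cutoff.

Let $p\ge0$ attain $\Lambda(O)$, with $\|p\|=1$. Apply (\ref{eq:ground}) with $f=p/g$ on $O$ and $f=0$ elsewhere. This gives
\[
\frac a8\ge\En(p)\ge a\sum_{u\in O}d_up_u^2\frac{1-g_u}{g_u}\ge a\langle p^2,1-g\rangle .
\]
The function $q=(gp-\frac34p)_+$ vanishes outside the core, and $\|q\|\ge\langle p,q\rangle\ge\frac78-\frac34=\frac18$. By (b), $\En(q)\le2\En(gp)+2\En(p)\le3a$. Thus $\En(q)/\|q\|^2\le192a$. \qed

\subsection{Proof of Lemma \ref{lem:scale}}

Put $\lambda=\lambda_k$, $\delta=1/100$, $\kappa=\delta^4/32$ and $\tau=\sqrt{6\log K}$. Choose $c_0$ so small that the hypothesis implies
\begin{equation}\label{eq:c0}
t\lambda\le\delta\kappa,\qquad (2+6\tau)\sqrt{2t\lambda}\le\delta/2 .
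\end{equation}
Call a non-empty set $B$ \emph{admissible} if $JB=B$ or $JB\cap B=\emptyset$. Call it \emph{tight} if
\[
\frac12\sum_{u,v\in B}w_{uv}(f_u-f_v)^2\ge\kappa\|f\one_B\|^2\qquad\text{whenever }\langle f,\one_B\rangle=0 .
\]
Since $f\mapsto f\circ J$ commutes with $\Delta$, we may choose the eigenfunctions to be even or odd under $J$. Let $E$ be the span of the first $k$ of them.

We grow a packing $\mathcal P$, starting from the empty one. Given $\mathcal P$, let $E'$ consist of the functions in $E$ that are orthogonal to the indicators of all tight sets of $\mathcal P$. Let $r=\dim E'$, and let the coordinates of $F:V\to\mathbb R^r$ be an orthonormal basis of $E'$. Define a measure $\nu$ on $V$ by
\[
\nu(u)=d_u|F_u|^2=d_u\max\{f(u)^2:f\in E',\ \|f\|\le1\}.
\]
It has total mass $r$, it is invariant under $J$, and it can only decrease as $\mathcal P$ grows. We maintain the property that each set of $\mathcal P$ has the two properties in the lemma, and is either tight or has $\nu$-mass at most $\delta$. It suffices to enlarge $\mathcal P$ whenever it has fewer than $k$ sets.

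\medskip\noindent\emph{Step 1: the covered set has small mass.}
Let $W$ be the union of $\mathcal P$. Each tight set imposes one linear constraint, so $r\ge1$ and fewer than $r$ sets of $\mathcal P$ are not tight. These have total mass at most $\delta r$. By (\ref{eq:smooth}),
\begin{equation}\label{eq:Fenergy}
\sum_{u,v}w_{uv}|F_u-F_v|^2\le2t\lambda r .
\end{equation}
Applying tightness to each coordinate of $F$ shows that the tight sets have total mass at most $t\lambda r/\kappa\le\delta r$. Hence $\nu(W)\le2\delta r$.

\medskip\noindent\emph{Step 2: a random partition.}
Let $\gamma_1,\gamma_2,\ldots$ be independent standard Gaussian vectors in $\mathbb R^r$. For a unit vector $x$, let $i(x)$ be the first index with $\gamma_i^Tx\ge\tau$. We claim that, for unit vectors $x$ and $y$,
\begin{equation}\label{eq:gauss}
P\big(i(x)\ne i(y)\big)\le3\tau|x-y|,\qquad
P\big(i(x)=i(y)\big)\le1/K\quad\text{if }x^Ty\le1/2 .
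\end{equation}
Let $G_x=\{\gamma_1^Tx\ge\tau\}$, and let $\bar\Phi$ be the standard normal tail. The two probabilities equal $P(G_x\triangle G_y)$ and $P(G_x\cap G_y)$, each divided by
\[
P(G_x\cup G_y)\ge\bar\Phi(\tau)\ge e^{-\tau^2/2}/(6\tau).
\]
Project $\gamma_1$ onto a plane containing $x$ and $y$. The radius is at least $\tau$ with probability $e^{-\tau^2/2}$. Given the radius, $G_x$ and $G_y$ are arcs that differ by a rotation through an angle at most $\pi|x-y|/2$. Hence $P(G_x\triangle G_y)\le\frac12|x-y|e^{-\tau^2/2}$, which proves the first bound. (For $r=1$ that bound is trivial.) If $x^Ty\le1/2$, then $|x+y|\le\sqrt3$, and so
\[
P(G_x\cap G_y)\le\bar\Phi(2\tau/\sqrt3)\le e^{-\tau^2/6}\bar\Phi(\tau),
\]
because $e^{s^2/2}\bar\Phi(s)$ is decreasing. This proves the second bound.

For $F_u\ne0$ put $x_u=F_u/|F_u|$. Divide $\{F\ne0\}\setminus W$ into cells according to the value of $\big(i(x_u),i(x_{Ju}),Z(u)\big)$. For each $y>0$, call the non-empty intersections of the cells with $\{|F|^2>y\}$ the \emph{candidates} at level $y$. Candidates are admissible, since $|F|$, $W$ and $Z$ are invariant under $J$. With sums running over the candidates at level $y$,
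\begin{equation}\label{eq:vol}
\int_0^\infty\sum_Bd(B)\,dy=r-\nu(W)\ge(1-2\delta)r .
\end{equation}

Orthonormality gives $\sum_v\nu(v)(x_u^Tx_v)^2=1$. So the nodes $v$ with $x_u^Tx_v>1/2$ have mass at most $4$. By (\ref{eq:gauss}), the cell of $u$ has expected mass at most $4+r/K\le5$. Therefore
\begin{equation}\label{eq:mass}
\mathbb E\int_0^\infty\sum_Bd(B)\nu(B)\,dy\le5r .
\end{equation}

Suppose $u$ lies in a candidate and $v$ lies outside it. Then either $|F_v|^2\le y<|F_u|^2$, or $y<\mu_{uv}:=\min\{|F_u|^2,|F_v|^2\}$ and $v$ is in $W$ or in another cell. Hence
\[
\int_0^\infty\sum_Bd(B)\phi_t(B)\,dy\le\sum_{u,v}w_{uv}\Big[(|F_u|^2-|F_v|^2)_++\mu_{uv}\one\{u,v\text{ in different cells}\}\Big]+\nu(W).
\]
We have $(|F_u|^2-|F_v|^2)_+\le2|F_u||F_u-F_v|$. We also have $\mu_{uv}|x_u-x_v|\le|F_u||F_u-F_v|$, because $|F_u||F_v||x_u-x_v|^2\le|F_u-F_v|^2$. By (\ref{eq:Fenergy}) and the Cauchy--Schwarz inequality,
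\[
\sum_{u,v}w_{uv}|F_u||F_u-F_v|\le r\sqrt{2t\lambda}.
\]
By (\ref{eq:gauss}) and invariance under $J$, each of the two Gaussian indices contributes at most $3\tau r\sqrt{2t\lambda}$ in expectation. The labels contribute at most $\delta r/2$, by (\ref{eq:label}) applied to the coordinates of $F$. Using (\ref{eq:c0}) and Step 1, we obtain
\begin{equation}\label{eq:cut}
\mathbb E\int_0^\infty\sum_Bd(B)\phi_t(B)\,dy\le3\delta r .
\end{equation}

Let $\psi(B)=\phi_t(B)+\delta\nu(B)$. By (\ref{eq:mass}), (\ref{eq:cut}) and Markov's inequality, $\int\sum_Bd(B)\psi(B)\,dy\le16\delta r$ with probability at least $1/2$. On that event, (\ref{eq:vol}) shows that some candidate has $\psi(B)\le16\delta/(1-2\delta)<1/4$.

\medskip\noindent\emph{Step 3: shrinking the candidate.}
Suppose $B$ is admissible, is not tight, and has $\nu(B)>\delta$. Apply Proposition \ref{prop:cheeger}(a) to the weights $w$ on $B$, with the edges leaving $B$ turned into loops. It gives a split of $B$ into non-empty sets $B',B''$ with
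\[
w(B',B'')\le\sqrt{2\kappa}\,d_*=\delta^2d_*/4,\qquad d_*=\min\{d(B'),d(B'')\}.
\]
If $JB=B$, refine this split by its image under $J$. In either case we obtain a partition of $B$ into admissible proper subsets $B_i$, and
\[
\sum_id(B_i)\phi_t(B_i)\le d(B)\phi_t(B)+4w(B',B''),\qquad
\sum_id(B_i)\nu(B_i)\le(d(B)-d_*)\nu(B).
\]
Since $\nu(B)>\delta$, it follows that $\sum_id(B_i)\psi(B_i)\le d(B)\psi(B)$. So some $B_i$ has $\psi(B_i)\le\psi(B)$, and we replace $B$ by it.

Start from the candidate of Step 2. After fewer than $N$ replacements we reach an admissible subset $B$ with $\phi_t(B)\le1/4$ that is tight or has $\nu(B)\le\delta$. The set $JB$ has the same properties and lies in the same level set of $Z$. Both avoid $W$, so we can add them to $\mathcal P$. \qed

\subsection{Proof of Lemma \ref{lem:exchange}}

Put $t=10^5/a$ and $c=\min\{c_0,10^{-8}\}$. With $C_1=10^5/c$ and $M=2\cdot10^5/c$, we have
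\begin{equation}\label{eq:t}
tn\lambda_k=c,\qquad t\sum_ia_i\le c .
\end{equation}

\noindent\emph{Step 1: labels.}
The labels are the orbits $\omega=\{g,g\circ J\}$ of members of the family, together with the empty label $\emptyset$. Each label has at most $b-1$ elements. For an orbit in layer $i$, let $g_\omega$ be the maximum of its elements. This is an $a_i$-cutoff invariant under $J$. Put $\chi_\omega=\min\{1,(4g_\omega-1)_+\}$.

Draw independent uniform variables $\xi_i\in(0,1)$, one for each layer. An orbit $\omega$ of layer $i$ \emph{accepts} $u$ if $\chi_\omega(u)^2>\xi_i$. By (L1), at most one orbit in a layer accepts a given node. Scan the layers from last to first, and let $Z(u)$ be the first orbit that accepts $u$, or $\emptyset$ if there is none. Clearly $Z\circ J=Z$.

We verify (\ref{eq:label}). Let $g^i(u)$ and $\chi^i(u)$ be the vectors with coordinates $g_\omega(u)$ and $\chi_\omega(u)$, for $\omega$ in layer $i$. Each has at most one non-zero coordinate. Fix $u$ and $v$. Layer $i$ accepts at least one of them with probability $q_i=\max\{|\chi^i(u)|^2,|\chi^i(v)|^2\}$. The probability that some orbit of this layer accepts exactly one of them is at most
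\[
\sum_\omega\big|\chi_\omega(u)^2-\chi_\omega(v)^2\big|\le|\chi^i(u)-\chi^i(v)|\,|\chi^i(u)+\chi^i(v)|\le8\sqrt{q_i}\,|g^i(u)-g^i(v)| .
\]
Let $Q_i=\prod_{l>i}(1-q_l)$ be the probability that no later layer accepts either node. Then $\sum_iQ_i^2q_i\le\sum_iQ_iq_i\le1$, and so
\begin{equation}\label{eq:stick}
P\big(Z(u)\ne Z(v)\big)\le8\sum_iQ_i\sqrt{q_i}\,|g^i(u)-g^i(v)|\le8\Big(\sum_i|g^i(u)-g^i(v)|^2\Big)^{1/2}.
\end{equation}

Now let $\En(f)\le\lambda_k\|f\|^2$. Write
\[
f_u\big(g^i(u)-g^i(v)\big)=\big(f_ug^i(u)-f_vg^i(v)\big)-(f_u-f_v)g^i(v).
\]
By (\ref{eq:smooth}) and Lemma \ref{lem:cutoff}(b),
\[
\sum_{u,v}w_{uv}f_u^2|g^i(u)-g^i(v)|^2\le4\sum_\omega\En_t(g_\omega f)+4\En_t(f)\le t(4a_i+8\lambda_k)\|f\|^2 .
\]
By (\ref{eq:t}), the sum of these bounds over the layers is at most $12c\|f\|^2$. By (\ref{eq:stick}) and the Cauchy--Schwarz inequality, the left side of (\ref{eq:label}) is at most $8\sqrt{12c}\,\|f\|^2\le\|f\|^2/200$.

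Lemma \ref{lem:scale} now gives a packing of at least $k$ sets $B$ with $\phi_t(B)\le1/4$. Each carries the label of a level set containing it, and we give $B$ and $JB$ the same label.

\medskip\noindent\emph{Step 2: from sets to supports.}
Let $B$ have label $\omega$. Let $G$ be the maximum of all members in layers later than that of $\omega$. If $\omega=\emptyset$, take the maximum over all members and set $g_\omega\equiv1$. An empty maximum is $0$. By Lemma \ref{lem:cutoff}(a) and (\ref{eq:t}), $G$ and $g_\omega$ are $(1/t)$-cutoffs. The definition of $Z$ gives
\begin{equation}\label{eq:margin}
g_\omega>1/4\quad\text{and}\quad G<1/2\qquad\text{on }B .
\end{equation}
We smooth the indicator of $B$ and truncate it, a device also used in \cite{kun}. Define
\[
h=(T\one_B-\tfrac12)_+,\qquad f=g_\omega h,\qquad p=(\tfrac34f-Gf)_+,\qquad O_B=\{p>0\}.
\]
Since $\sum_BT\one_B\le1$, the sets $O_B$ are disjoint. Also $O_{JB}=JO_B$.

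By (\ref{eq:smooth}) and $h\le\frac12T\one_B$, we have $\En(h)\le d(B)/(4t)$ and $\|f\|^2\le\|h\|^2\le d(B)/4$. Lemma \ref{lem:cutoff}(b) then gives $\En(f)\le d(B)/(2t)$ and $\En(Gf)\le3d(B)/(4t)$. Hence
\[
\En(p)\le2\En(f)+2\En(Gf)\le3d(B)/t .
\]
On the other hand, $\langle\one_B,h\rangle\ge(\frac12-\phi_t(B))d(B)\ge d(B)/4$, and $p\ge h/16$ on $B$ by (\ref{eq:margin}). Thus $\langle\one_B,p\rangle\ge d(B)/64$ and $\|p\|^2\ge d(B)/4096$. It follows that $O_B$ is non-empty and
\[
\Lambda(O_B)\le12288/t\le a/8 .
\]

The set $O_B$ avoids the core of every member outside $\omega$. For the members included in $G$, this holds because $G<3/4$ on $O_B$. For the other members it follows from $O_B\subseteq\{g_\omega>0\}$, by (L1) in the layer of $\omega$ and by (L3) in earlier layers.

\medskip\noindent\emph{Step 3: the exchange.}
Let $n_\omega$ be the number of sets $O_B$ with label $\omega$, and let $\#\omega$ be the number of members in $\omega$. Then $\sum_\omega(n_\omega-\#\omega)\ge k-m$. Choose integers $0\le e_\omega\le(n_\omega-\#\omega)_+$ with sum $k-m$. For each label with $e_\omega\ge1$, delete the members of $\omega$, trim the packing of sets $O_B$ with this label to exactly $\#\omega+e_\omega$ sets, and apply Lemma \ref{lem:cutoff}(c) to each of these. The resulting $a$-cutoffs form the new layer.

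The family now has $k$ members. Since $\#\omega+e_\omega\le be_\omega$ when $e_\omega\ge1$, the new layer has at most $b(k-m)$ members. Conditions (L1) and (L2) follow from Lemma \ref{lem:cutoff}(c), including its uniqueness statement. Condition (L3) holds because a new support can meet only the cores of deleted members. \qed

\subsection{Proof of Lemma \ref{lem:profile}}

Let $\ell_p=\lambda_{K+1-p}$ for $1\le p\le K$, and $\ell_p=0$ for $p>K$. This sequence is non-increasing. Put $p_0=1$. As long as $\ell_{p_s}>0$, let $p_{s+1}$ be the least integer $p\ge(1+\epsilon)p_s$ with $\ell_p\le\ell_{p_s}/M$. The process stops at an index $s^*$ with $\ell_{p_{s^*}}=0$. Since $(1+\epsilon)^{s^*-1}\le K$, we have
\[
s^*+1\le n:=5\epsilon^{-1}\log K .
\]
Put $k_s=(K+1-p_s)_+$ and $a^{(s)}=C_1n\ell_{p_s}$.

The graph has at least $k_{s^*}$ components, and they form a packing. Trim it to $k_{s^*}$ sets. Their indicators are $0$-cutoffs, and we take them as the first layer. Then apply Lemma \ref{lem:exchange} with $k=k_s$ for $s=s^*-1,\ldots,0$. Its hypothesis holds because $\sum_{s'>s}a^{(s')}\le2a^{(s)}/M$. Let $\Omega_1,\ldots,\Omega_K$ be the final cores, in decreasing order of $\Lambda$.

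The steps with index below $s$ create at most $b(K-k_s)\le b(p_s-1)$ members in total. All other cores have $\Lambda\le192a^{(s)}$. Given $j$, take the largest $s\le s^*$ with $b(p_s-1)<j$. Then
\[
\Lambda(\Omega_j)\le192C_1n\ell_{p_s}.
\]
It remains to check that $\ell_{p_s}\le M\ell_q$ for $q=\lceil j/\beta\rceil$. This is clear if $s=s^*$ or $q\le p_s$. Otherwise $j/\beta>p_s$, so $p=\lceil j/b\rceil$ satisfies $(1+\epsilon)p_s<p<p_{s+1}$. The minimality of $p_{s+1}$ gives $\ell_q\ge\ell_p>\ell_{p_s}/M$.

For the running time, Lemma \ref{lem:scale} is used at most $K$ times, and each use enlarges its packing at most $K$ times. An enlargement needs at most two random trials on average. In a trial each Gaussian index has mean $1/\bar\Phi(\tau)\le6\tau K^3$, and there are at most $N$ distinct candidates. The shrinking step needs at most $N$ eigendecompositions. The remaining operations are linear solves, eigendecompositions and sorting. \qed

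\subsection{Proof of Theorem \ref{thm:fan}}

Apply Lemma \ref{lem:profile} with $J$ the identity and with $\epsilon/2$ in place of $\epsilon$. Add the uncovered nodes to any one set, which does not increase its $\Lambda$. This proves (\ref{eq:profile}). For $\epsilon=1$ each index occurs at most three times on the right side of (\ref{eq:profile}), which gives the upper bound in (\ref{eq:fan}). The lower bound is Fan's theorem. \qed

\subsection{Proof of Theorem \ref{thm:ey}}

The normalized matrix of the double cover is $\left(\begin{smallmatrix}0&L\\L&0\end{smallmatrix}\right)$, with eigenvalues $\pm\sigma_j$. So on the cover $\lambda_j=1-\sigma_j$ for $j\le N$. Let $J$ exchange the two copies of $V$. Lemma \ref{lem:profile} with $\epsilon=1/3$ gives a packing of the cover with
\[
\Lambda(\Omega_j)\le\eta_j:=C\big(1-\sigma_{K+1-\lceil j/4\rceil}\big)\log K .
\]
The sequence $\eta_j$ is non-increasing. Write $J\Omega_j=\Omega_{\pi(j)}$.

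Choose non-negative unit Perron vectors of the blocks $\Omega_j$ that are permuted by $J$. When $\pi(j)=j$, this is achieved by adding a Perron vector to its image and normalizing. These vectors have the form $(x_j,x_{\pi(j)})$, where $x_1,\ldots,x_K\in\mathbb R_+^N$ have disjoint supports, and
\[
2x_{\pi(j)}^TLx_j=1-\Lambda(\Omega_j).
\]
Let $R=\{j:\Lambda(\Omega_j)<1\}$, which is closed under $\pi$. For $j\in R$ we have $x_j\ne0$, and we put $h_j=x_j/|x_j|$. Let $H_0$ have these columns, and let $Y=(h_{\pi(i)}^TLh_j)_{i,j\in R}$. The matrix $Y$ is a row permutation of $H_0^TLH_0$, so $Y\ge0$ and $\|Y\|_2\le1$. Since $2|x_j||x_{\pi(j)}|\le1$, we have $Y_{jj}\ge1-\eta_j$.

Fix $j$ with $\eta_j<1$, so that $\{j,\ldots,K\}\subseteq R$. Let $z$ be a unit vector supported on these indices. Since the entries of $Y$ are non-negative,
\[
|Yz|\ge z^TYz\ge2\sum_iY_{ii}z_i^2-\sum_{i,l}Y_{il}|z_i||z_l|\ge1-2\eta_j .
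\]
Hence $H_0^TLH_0$ has at least $K+1-j$ singular values that are at least $1-2\eta_j$.

If $H_0$ has fewer than $K$ columns, then it has a zero row or a column with two positive entries, because $K\le N$. In the first case append the corresponding coordinate vector. In the second case split that column in two and normalize. Repeating this yields $H\in\Hp^{N\times K}$ whose range contains that of $H_0$. Then $H_0^TLH_0$ is a compression of $S=H^TLH$, so $\sigma_{K+1-j}(S)\ge1-2\eta_j$. This inequality is trivial when $\eta_j\ge1$, and (\ref{eq:sv}) follows.

Each index occurs at most four times on the right side of (\ref{eq:sv}). Therefore
\[
\Psi(H)\le2\sum_{j=1}^K(1-\sigma_j(S))\le C\log K\sum_{j=1}^K(1-\sigma_j)\le C\,\Psi_K\log K .
\]
The other inequalities in (\ref{eq:ey}) follow from (\ref{eq:excess}). \qed

\subsection{Proof of Corollaries \ref{cor:angle} and \ref{cor:matrix}}

For any $H$ with $K$ orthonormal columns,
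\[
\Psi(H)\ge K-\|LH\|_F^2=\operatorname{tr}H^T(I-L^2)H\ge(1-\sigma_{m+1}^2)\|(I-U_mU_m^T)H\|_F^2 .
\]
Together with (\ref{eq:ey}), this proves Corollary \ref{cor:angle}.

For Corollary \ref{cor:matrix}, compactness of $\Hp$ and scaling allow us to assume that $X$ has positive entries and $s_1=1$. If $X$ is symmetric with Perron vector $x$, the graph with weights $x_uX_{uv}x_v$ has degrees $x_u^2$. It has $L=X$, and Theorem \ref{thm:ey} applies.

In general the same construction gives a graph with $L=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$, for which $\lambda_j=1-s_j$ when $j\le K$. Let $(x_j,y_j)$ be the Perron vectors from Theorem \ref{thm:fan}. Whenever $\Lambda(\Omega_j)<1$, both parts are non-zero and $x_j^TXy_j\ge(1-\Lambda(\Omega_j))|x_j||y_j|$. Normalize these parts, and complete each of the two families to $K$ columns as in the previous proof. Then
\[
\|H_1^TXH_2\|_F^2\ge\sum_j(1-\Lambda(\Omega_j))^2\ge K-2\sum_j\Lambda(\Omega_j),
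\]
and (\ref{eq:fan}) finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:ncut}}

We begin with a standard observation. Given disjoint non-empty sets $B_1,\ldots,B_K$, add all uncovered nodes to the set with the largest $d(B_j)$. The boundary of the enlarged set is at most the sum of the other boundaries, so its conductance is at most the sum of the other conductances. Hence
\begin{equation}\label{eq:complete}
\Ncut_K\le2\sum_j\phi(B_j).
\end{equation}

(a) The lower bound follows from $\phi\ge\Lambda$ and Fan's theorem. For the upper bound, apply Proposition \ref{prop:cheeger}(b) to each set of Theorem \ref{thm:fan} with $\epsilon=1$, and use (\ref{eq:complete}).

(b) We first describe one exchange step, based on uncrossing. Let $P_1,\ldots,P_m$ be disjoint sets of conductance at most $\alpha$. Let $k>m$, and let $Q_1,\ldots,Q_k$ be disjoint sets of conductance at most $\rho_k$. Call a non-empty intersection $X=P_i\cap Q_l$ \emph{loose} if
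\[
A(X,P_i^c)>A(X,P_i\setminus X)+\alpha\,d(X).
\]
Let $P_i'$ be $P_i$ with all its loose intersections removed. If anything was removed, then
\[
\partial P_i'<\partial P_i-\alpha\,d(P_i\setminus P_i')\le\phi(P_i)\,d(P_i').
\]
So in every case $P_i'\ne\emptyset$ and $\phi(P_i')\le\phi(P_i)$.

An intersection $X=P_i\cap Q_l$ that is not loose has $\partial X\le2A(X,Q_l^c)+\alpha\,d(X)$, because $P_i\setminus X\subseteq Q_l^c$. Partition $Q_l$ into such intersections and a remainder. The intersections have total boundary at most $2\partial Q_l+\alpha\,d(Q_l)$, and the boundary of the remainder exceeds this total by at most $\partial Q_l$. Hence some non-empty part has conductance at most $5\rho_k+2\alpha$. Select one such part for each $l$. Give it label $i$ if it is the intersection with $P_i$, and the empty label if it is the remainder. A selected part can meet $P_i'$ only if its label is $i$.

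Now count as in Step 3 of the proof of Lemma \ref{lem:exchange}, with $b=2$. We obtain $k$ disjoint sets. At most $2(k-m)$ of them are selected parts, and the others are among the $P_i'$.

To iterate, let $\ell_p=\rho_{K+1-p}$, so that $\ell_K=0$. Put $p_0=1$, and while $\ell_{p_s}>0$ let $p_{s+1}$ be the least $p$ with $\ell_p\le\ell_{p_s}/4$. Let $s^*$ be the last index, and put $k_s=K+1-p_s$. Start with $k_{s^*}$ disjoint sets of conductance zero, and perform the exchange with $k=k_s$ for $s=s^*-1,\ldots,0$. By induction, after step $s$ all conductances are at most
\[
5\ell_{p_s}+20\ell_{p_{s+1}}\le10\ell_{p_s}.
\]
The later steps create at most $2(p_s-1)$ sets, and do not increase the conductance of any surviving set.

Number the final sets $B_1,\ldots,B_K$ in decreasing order of conductance. Given $j$, take the largest $s\le s^*$ with $2(p_s-1)<j$. Then $\phi(B_j)\le10\ell_{p_s}$. Either $s=s^*$ and this is zero, or $\lceil j/2\rceil<p_{s+1}$ and $\ell_{p_s}<4\ell_{\lceil j/2\rceil}$. This proves the first assertion. Summing over $j$ and using (\ref{eq:complete}) gives the upper bound on $\Ncut_K$. The lower bound holds because the $j$th smallest conductance in any partition is at least $\rho_j$. \qed

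\subsection{Proof of Proposition \ref{prop:sharp}}

For $0<\alpha<1$, let $V=\{-1,1\}^{K-1}$ and $A_{uv}=\prod_i(1+\alpha u_iv_i)/2$. All degrees equal $1$. The matrix $L=A=:L_\alpha$ is positive definite, and its $K$ largest eigenvalues are $1,\alpha,\ldots,\alpha$. Bonami's inequality \cite{bonami} states that $\|L_\alpha h\|_{L^2}\le\|h\|_{L^{1+\alpha^2}}$ under the uniform probability measure. If $h$ is supported on a fraction $p$ of the nodes, H\"older's inequality then gives
\[
|L_\alpha h|^2\le p^{\theta}|h|^2,\qquad h^TL_\alpha h=|L_{\sqrt\alpha}h|^2\le p^{\theta'}|h|^2,
\]
where $\theta=(1-\alpha^2)/(1+\alpha^2)$ and $\theta'=(1-\alpha)/(1+\alpha)$. For $K$ disjoint supports the fractions sum to at most $1$. By concavity and $\|H^TLH\|_F\le\|LH\|_F$,
\[
\Psi(H)\ge K(1-K^{-\theta}),\qquad\sum_j\Lambda(\Omega_j)\ge K(1-K^{-\theta'}).
\]

(a) Here $\Psi_K=(K-1)(1-\alpha^2)$ and $\sum_{j\le K}\lambda_j=(K-1)(1-\alpha)$. As $\alpha\to1$, the two lower bounds divided by these quantities both tend to $K\log K/(2(K-1))>\frac12\log K$.

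(b) Take $1-\alpha=1/\log K$. Since $\phi\ge\Lambda$, we have $\Ncut_K\ge K(1-e^{-1/2})>K/3$, while $\sqrt{\log K}\sum_{j\le K}\sqrt{\lambda_j}=K-1$.

(c) Take $j/2$ disjoint edges and $K-j$ isolated nodes with loops. This graph has $K$ nodes and $K-j/2$ components. The $K$ sets must be singletons, and each endpoint of an edge has $\Lambda=\phi=1$. \qed

\end{document}
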